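# Well-Conditioned Path Bases in Every Acyclic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The sender-to-receiver paths of an acyclic network with $n$ vertices and $m$ edges span a space of dimension $d=m-n+2$. The end-to-end delays of $d$ basis paths therefore determine the delay of every path. We ask how much this interpolation must amplify independent measurement errors when the basis is chosen as well as possible. A barycentric spanner amplifies them by at most $\sqrt d$, and for general sets of vectors no basis does better. We prove that every acyclic network, whatever its depth and degrees, has a basis of paths with amplification $d^{o(1)}$. Such a basis can be found in expected polynomial time.

For worst-case errors, the same basis improves the amplification from $d$ to $d^{1/2+o(1)}$, and the exponent $1/2$ is optimal. We also show that $d^{o(1)}$ cannot be replaced by a constant: in some networks every basis amplifies independent errors by a power of $\log d$.

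## 1 Introduction

A sender who observes only end-to-end delays can learn about exponentially many paths by probing a basis and interpolating. Awerbuch and Kleinberg [2] noticed that a careless choice of basis may magnify the errors exponentially. Their remedy was the *barycentric spanner*, a basis in which every path has all its coefficients in $[-1,1]$.

When the probes have independent errors, the accuracy of an interpolated value is governed by the Euclidean length of the coefficient vector. For a barycentric spanner this length can be $\sqrt d$. Does a network force such a loss, or can its structure always be used to find a much better basis? A construction has to deal with two difficulties.

**No symmetry to exploit:** In a chain of parallel links, the rows of a Hadamard matrix can serve as paths, and the errors average out. An arbitrary network has no evident product structure, and the guarantee must hold for all of its paths.

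**No redundancy:** General methods for selecting well-conditioned subsets need a surplus of vectors. We allow exactly $d$ paths, the smallest number from which the delays can be identified.

### 1.1 Problem formulation

We use the following terms throughout.

- A *network* is a directed acyclic multigraph $G=(V,E)$ with a sender $s$ and a receiver $r\neq s$, in which every vertex and edge lies on an $s$–$r$ path.
- A *route* is an $s$–$r$ path. Paths are identified with their indicator vectors in $\mathbb R^E$. The routes span a space $\mathcal F$ of dimension $d=m-n+2$.
- A *route basis* is a set $\mathcal B=\{B_1,\dots,B_d\}$ of routes spanning $\mathcal F$. Writing each route as $P=\sum_kX_k(P)B_k$, we define the *amplification* of the basis by
$$\operatorname{amp}(\mathcal B)=\max_P\|X(P)\|_2 .$$

If each basis route is measured with an independent error of unit variance, then $\operatorname{amp}(\mathcal B)$ is the largest standard deviation of an interpolated delay. It is always at least 1. Logarithms are to base 2.

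### 1.2 Our contributions

We prove two bounds.

1. Every network has a route basis with amplification
$$\exp\!\big(O((\log d)^{2/3}(\log\log d)^{1/3})\big)=d^{o(1)},$$
computable in expected polynomial time (Theorem 3.1). This is the main result.
2. In some networks every route basis has amplification $\Omega((\log d/\log\log d)^{1/12})$ (Theorem 4.1).

Thus the optimal exponent of $d$ is zero, although the amplification is unbounded. We leave open whether it is always polylogarithmic.

The upper bound rests on a structure theorem for acyclic graphs (Theorem 2.9). It provides a spanning arborescence whose fundamental cycles can be grouped into sequences arranged in series, so that no route involves many cycles from short sequences. Each sequence then plays the part of a chain of parallel links.

### 1.3 Comparison with existing work

A barycentric spanner has amplification at most $\sqrt d$, and the algorithm of [2] achieves $2\sqrt d$ in polynomial time. For general sets of vectors $\sqrt d$ is optimal, as the set $\{\mathbf e_1,\dots,\mathbf e_d,-\sum_i\mathbf e_i\}$ shows. To our knowledge, $\sqrt d$ was also the best published bound in terms of $d$ for networks.

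The volumetric spanners of Hazan and Karnin [9] achieve Euclidean coefficient norm 1 using $O(d)$ vectors. Bhaskara, Mahabadi and Vakilian [3, Theorem 3.6] give a trade-off: for any $\delta>0$, some $k\ge d$ vectors achieve $\max\{1,\sqrt{(d+k\delta)/(k-d+1)}\}$. This is about $\sqrt d$ for a basis, and it reaches $d^{o(1)}$ only with $d^{1-o(1)}$ additional vectors. We show that networks need none.

The closest result without redundancy is due to Dong and Rudelson [6]. They construct $\pm1$ matrices of every order with bounded condition number, which settles our question for a chain of pairs of parallel links. They also show that subgaussian random frames of subexponential size typically contain no basis of bounded condition number.

Seshia and Rakhlin [13] use barycentric spanners of control-flow graphs to predict execution times. Their guarantee amplifies bounded errors by $O(d)$. Bundala and Seshia [4] obtain sharper instance-specific guarantees by integer programming and by measuring more paths. Corollary 3.5 gives $d^{1/2+o(1)}$ with no additional paths, provided all paths are feasible. For online routing with no restriction on the paths probed, near-optimal regret is already known [11], and we claim no new regret bound.

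Several ideas in the proof have earlier sources. Labelling a vertex by its least ancestor in a random order comes from Cohen [5]. The dichotomy between long chains of large intervals and sparse comparability is in the spirit of Fox [8]. The multiscale tree construction is modelled on low-stretch spanning trees [1], although our objective is different. Averaging errors with Hadamard matrices goes back to weighing designs [10], and splitting an awkward matrix order into convenient summands is also a step in [6].

## 2 Decomposing a network

### 2.1 Overview of algorithm

Fix a spanning arborescence. Every non-tree edge closes a *diamond*, a pair of directed paths with the same endpoints. If $h$ diamonds lie in series, a route can choose a side in each of them independently. One may then hope to measure all $h$ diamonds with $h$ routes, obtaining variance about $1/h$ for each. We therefore look for a tree and a grouping of its diamonds for which the sum of $1/h$ along any route is small.

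The construction is recursive. We cut the graph into pieces so that a path meets not many more than $b$ of them, while the pieces themselves can be lined up in series, $b$ at a time. We solve each piece and concatenate the solutions. The gain of about $b$ in length nearly pays for the number of pieces met.

Throughout Sections 2 and 3, $N\ge2^{16}$ is an upper bound on $n$ and $m$. We put
$$\varepsilon=\Big(\frac{\log\log N}{\log N}\Big)^{1/3},\qquad \ell=\lceil3\log N\rceil^2,\qquad \lambda=(16\ell)^{1/\varepsilon},\qquad \rho=2\lceil2\lambda^2\ln N\rceil+1,$$
$$\Theta=(\lfloor\log N\rfloor+2)^{\lfloor1/\varepsilon\rfloor+1},\qquad \Gamma=2\ell\rho\Theta,\qquad \beta=\big\lceil\max\{N^\varepsilon,(6\Gamma)^{1/\varepsilon}\}\big\rceil,\qquad L=\lceil8\beta\Gamma N^\varepsilon\rceil .$$
We have $\log\Gamma=O(\varepsilon^{-1}\log\log N)$ and $\varepsilon^{-2}\log\log N=\varepsilon\log N$. Hence
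$$L=N^{O(\varepsilon)}. \tag{1}$$

### 2.2 Cells

Write $u\preceq v$ if there is a directed path from $u$ to $v$, possibly of length zero. We then call $u$ an ancestor of $v$, and $v$ a descendant of $u$. For sets, $K\preceq K'$ means that $u\preceq v$ for all $u\in K$ and $v\in K'$. The *interval* $[u,v]$ is $\{x:u\preceq x\preceq v\}$.

**Definition 2.1.** A vertex set is *convex* if it contains $[u,v]$ whenever it contains $u$ and $v$. A *cell* is a convex set $K$ containing a vertex $a$, its *root*, with $a\preceq K$. For a family $\mathcal K$ of disjoint convex sets, $\operatorname{cr}(\mathcal K)$ is the largest number of members met by a directed path.

**Observation 2.2.** A path meets a convex set in one contiguous stretch. The nonempty intersections of members of $\mathcal K$ with members of $\mathcal K'$ are convex, and a path meets at most $\operatorname{cr}(\mathcal K)+\operatorname{cr}(\mathcal K')$ of them. Indeed, each of their stretches begins where a stretch of $\mathcal K$ or of $\mathcal K'$ begins.

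**Lemma 2.3.** *Every convex set $U$ has a partition into cells with $\operatorname{cr}\le\ell$.*

*Proof.* Give the vertices of $U$ independent uniform ranks in $[0,1]$. Label each vertex by its ancestor in $U$ of least rank. The rank of the label never increases along a path in $U$, so the label classes are convex. A vertex that occurs as a label is its own label, so each class is a cell.

Let $t=\lceil3\log N\rceil$, and call $(2^{-j-1},2^{-j}]$ band $j$, for $0\le j<t$. Fix $v$ and $j$. Each ancestor of $v$ with rank at most $2^{-j}$ lies in band $j$ with conditional probability $1/2$, independently of the others. The probability that there are more than $t$ such ancestors, all in band $j$, is therefore at most $2^{-t}$. With probability at least $1-(t+1)N2^{-t}>1/2$, this happens for no pair $(v,j)$, and every rank lies in a band.

Now take a path, and let $v$ be its last vertex whose label is in band $j$. All labels in band $j$ on the path are ancestors of $v$, and $v$ has no ancestor of rank at most $2^{-j-1}$. So there are at most $t$ such labels, and at most $t^2$ labels in all. ∎

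Since $\operatorname{cr}$ can be computed by dynamic programming, we can repeat this experiment until it succeeds.

**Lemma 2.4.** *Let $U$ be convex with $|U|\le z$. Suppose every interval with both ends in $U$ has fewer than $z/\lambda^2$ vertices. Then $U$ has a partition into cells of size at most $z/\lambda$ with $\operatorname{cr}\le2\ell$.*

*Proof.* Let $U_1$ consist of the vertices of $U$ with at most $z/\lambda$ descendants in $U$, and let $U_2=U\setminus U_1$. Both sets are convex.

Suppose $v\in U_2$ has $t$ descendants in $U_2$. Count the pairs $(u,w)\in U_2\times U$ with $v\preceq u\preceq w$. Counting by $u$ gives more than $tz/\lambda$ pairs. Counting by $w$ gives fewer than $z^2/\lambda^2$. Thus $t<z/\lambda$.

So every vertex of $U_i$ has at most $z/\lambda$ descendants in $U_i$, for $i=1,2$. Apply Lemma 2.3 to each $U_i$. ∎

### 2.3 The bundling algorithm

Suppose that cells are assigned *types* from a set of size $\Theta$. A *bundle* of length $b$ is a sequence of disjoint cells $K_1\preceq\dots\preceq K_b$ of the same type.

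**Proposition 2.5.** *Let $X$ be convex, let $b$ be a positive integer, and put $z_0=\lceil|X|/b\rceil$. Suppose every cell in $X$ of size at most $z_0$ has a type. Then $X$ has a partition into cells of size at most $z_0$ such that:*

*(a) the cells with more than one vertex are partitioned into bundles of length $b$;*

*(b) every path $P$ satisfies $\sum_{K\text{ met by }P}|K|^\varepsilon\le2b\Gamma z_0^\varepsilon$.*

*Proof.* The algorithm appears in Figure 1. Put $z_j=z_0\lambda^{-j}$. Stage $j$ begins with two families of disjoint convex sets. The family $\mathcal A_j$ partitions the vertices not yet assigned to an output cell. The auxiliary family $\mathcal U_j$ covers those vertices, and its members have size at most $z_j$. Keeping the two families separate prevents the factor $\rho$ incurred in step 1 from compounding.

---

Cut a topological order of $X$ into at most $b$ consecutive runs of size at most $z_0$. Let $\mathcal A_0=\mathcal U_0$ be the family of runs. For $j=0,1,\dots$, while $\mathcal A_j$ is nonempty:

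1. For each $U\in\mathcal U_j$, choose $R_U\subseteq U$ with $2|R_U|+1\le\rho$ that meets every interval in $U$ of size at least $z_j/\lambda^2$. Divide $U$ into classes of vertices that have the same ancestors in $R_U$ and the same descendants in $R_U$.
2. Intersect these classes with the members of $\mathcal A_j$, and apply Lemma 2.3 to each intersection. Call the resulting family of cells $\mathcal C_j$.
3. Output the one-vertex cells of $\mathcal C_j$. While the remaining cells include a bundle of length $b$, output such a bundle. Let $\mathcal A_{j+1}$ be the cells left over.
4. Let $\psi(v)$ be the largest $t\ge0$ for which there are distinct $K_1,\dots,K_t\in\mathcal A_{j+1}$ with $K_1\preceq\dots\preceq K_t\preceq v$.
5. For each nonempty set $Y=U\cap\psi^{-1}(i)$ with $U\in\mathcal U_j$, let $Y'$ consist of the vertices of $Y$ with no ancestor in $R_U\cap Y$. Let $Y''$ consist of those with an ancestor but no descendant in $R_U\cap Y$. Apply Lemma 2.4 with $z=z_j$ to every $Y'$ and $Y''$. The resulting cells form $\mathcal U_{j+1}$.

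**Figure 1:** The bundling algorithm.

---

We first check that the steps can be carried out. In step 1 there are at most $N^2$ intervals to hit, each containing at least a $\lambda^{-2}$ fraction of $U$. Greedy selection hits them all with $\lceil2\lambda^2\ln N\rceil$ vertices. Along a path, each of the conditions $a\preceq v$ and $v\preceq a$ changes its truth value at most once. Hence the classes are convex, and a path meets at most $\rho$ classes of $U$.

The function $\psi$ never decreases along a path, so $Y$, $Y'$ and $Y''$ are convex. Neither $Y'$ nor $Y''$ contains a vertex of $R_U$. Their intervals therefore have fewer than $z_j/\lambda^2$ vertices, as Lemma 2.4 requires.

Next we show that $\mathcal U_{j+1}$ covers $\mathcal A_{j+1}$. Let $v\in K\in\mathcal A_{j+1}$, and let $Y\subseteq U$ be the set in step 5 that contains $v$. If $v\notin Y'\cup Y''$, there are $a,a'\in R_U\cap Y$ with $a\preceq v\preceq a'$. Since $K$ lies in a single class, $a\preceq K\preceq a'$. A sequence attaining $\psi(a)$ cannot include $K$, because $K\preceq a\preceq K$ would force $K=\{a\}$. Appending $K$ to that sequence gives $\psi(a')>\psi(a)$. This contradicts $a,a'\in Y$.

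In particular, the algorithm stops by the time $z_j<1$, after $O(\log N)$ stages. Property (a) holds by step 3.

For (b), note that a sequence in step 4 contains fewer than $b$ cells of each type. Thus $\psi$ takes at most $b\Theta$ values. Observation 2.2 gives
$$\operatorname{cr}(\mathcal U_{j+1})\le4\ell\big(\operatorname{cr}(\mathcal U_j)+b\Theta\big),\qquad \operatorname{cr}(\mathcal A_{j+1})\le\operatorname{cr}(\mathcal C_j)\le\ell\big(\operatorname{cr}(\mathcal A_j)+\rho\operatorname{cr}(\mathcal U_j)\big).$$
Starting from $\operatorname{cr}(\mathcal A_0)=\operatorname{cr}(\mathcal U_0)\le b$, induction yields
$$\operatorname{cr}(\mathcal U_j)\le b\Theta(8\ell)^j,\qquad \operatorname{cr}(\mathcal C_j)\le b\Gamma(8\ell)^j.$$
Cells output in stage $j$ have size at most $z_j$, and $\lambda^\varepsilon=16\ell$. The sum in (b) is therefore at most
$$\sum_{j\ge0}b\Gamma(8\ell)^jz_j^\varepsilon=2b\Gamma z_0^\varepsilon.\qquad∎$$

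### 2.4 Strings

An *arborescence* of a cell is a spanning tree of the induced subgraph, directed away from the root. Let $e=(u,v)$ be a non-tree edge of the cell, and let $a(e)$ be the last common vertex of the tree paths to $u$ and to $v$. The *diamond* of $e$ has two sides, both running from $a(e)$ to $v$. One side is the tree path. The other follows the tree to $u$ and then takes $e$.

**Definition 2.6.** A *string* is a sequence $e_1,\dots,e_h$ of non-tree edges with $\operatorname{head}(e_i)\preceq a(e_{i+1})$ for all $i<h$.

A *scheme* for a cell $K$ consists of an arborescence, a partition of the non-tree edges into strings, and an integer *level* $g\ge0$ for each string. A string of level $g$ must have at least $\beta^g$ edges. Its edges have *weight* $\beta^{-g}$, and tree edges have weight zero. The scheme is *good* if every path in $K$ has total weight at most $2\beta|K|^\varepsilon$.

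**Lemma 2.7.** *Let $X$ be a cell and $q$ a positive integer. Suppose a good scheme is given for each cell in $X$ of size at most $\lceil|X|/(2q)\rceil$. Then there are a partition of $X$ into such cells and an arborescence of $X$ containing their arborescences, with the following properties.*

*(a) The non-tree edges inside the cells are partitioned into strings. In each string all edges have the same level $g$ in the schemes of their cells, and there are at least $q\beta^g$ of them.*

*(b) Every path $P$ satisfies $\sum_{K\text{ met by }P}|K|^\varepsilon\le4q\Gamma\lceil|X|/(2q)\rceil^\varepsilon$.*

*Proof.* Since $\beta\ge N^\varepsilon$, no level exceeds $1/\varepsilon$. Let $c_g(K)$ be the number of strings of level $g$ in the scheme of $K$. The type of $K$ records, for each $g$, either that $c_g(K)=0$ or the value of $\lfloor\log c_g(K)\rfloor$. There are at most $\Theta$ types. Apply Proposition 2.5 with $b=2q$. This gives (b).

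Take the union of the arborescences of the cells. For each cell root other than the root of $X$, add one edge of $X$ entering it. Every vertex except the root of $X$ now has exactly one entering edge. By acyclicity the result is an arborescence of $X$. Diamonds inside the cells are unchanged.

Consider a bundle $K_1\preceq\dots\preceq K_{2q}$ and a level $g$ that occurs in it. There is an integer $c$ with $2^c\le c_g(K_i)<2^{c+1}$ for all $i$. Deal the strings of level $g$ cyclically into $2^{c+1}$ piles, first those of $K_1$, then those of $K_2$, and so on. Each pile receives at least $q$ strings, and at most one from each cell. Since $K_i\preceq K_j$ for $i<j$, the strings in a pile concatenate to a single string. One-vertex cells contain no edges, so (a) follows. ∎

**Lemma 2.8.** *Every cell $X$ has a good scheme.*

*Proof.* We use induction on $|X|$. If $|X|\le2\beta$, take any arborescence and make each non-tree edge a string of level 0.

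Otherwise $\lceil|X|/(2\beta)\rceil\le|X|/\beta$, and we apply Lemma 2.7 with $q=\beta$. Give level $g+1$ to each string formed from edges of level $g$. Make each non-tree edge between cells a string of level 0. The weights inside the cells have been divided by $\beta$. So a path $P$ has weight at most
$$\sum_{K\text{ met by }P}(1+2|K|^\varepsilon)\le12\beta\Gamma\,(|X|/\beta)^\varepsilon\le2\beta|X|^\varepsilon,$$
where the last step uses $\beta^\varepsilon\ge6\Gamma$. ∎

**Theorem 2.9.** *For every network and every positive integer $q$, one can find in expected polynomial time:*

- *a partition of $V$ into cells;*
- *an arborescence of $V$ that restricts to an arborescence of each cell;*
- *a partition of the non-tree edges inside cells into strings of length at least $q$.*

*They have the following property. Let $h_e$ be the length of the string containing $e$, and let $w(K)$ be the maximum of $\sum_e1/h_e$ over the string edges of a path in $K$. Then every route $P$ meets at most $qL$ cells, and*
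$$\sum_{K\text{ met by }P}w(K)\le L. \tag{2}$$

*Proof.* The set $V$ is a cell with root $s$. Apply Lemma 2.7 to it, using the schemes from Lemma 2.8. Every route satisfies $\sum_K|K|^\varepsilon\le4q\Gamma N^\varepsilon\le qL$, which bounds the number of cells it meets. Part (a) of that lemma gives $w(K)\le2\beta|K|^\varepsilon/q$, and (2) follows.

For the running time, schemes are needed only for the cells that actually occur in some $\mathcal C_j$. A call has $O(\log N)$ stages, and each stage makes recursive calls on disjoint cells. The recursion has depth $O(1/\varepsilon)$. Hence there are at most $N(\log N)^{O(1/\varepsilon)}=N^{1+o(1)}$ calls. Bundles and the function $\psi$ are found by longest-path computations, so each call does expected polynomial work. ∎

It is essential below that $L$ does not depend on $q$.

## 3 The route basis

### 3.1 Algorithm structure

The routes through a string of $h$ diamonds form an $h$-dimensional cube. Determining their delays would take $h+1$ measurements, but a basis has room for only $h$. We choose $h$ vertices of each cube and treat the delay at its center as unknown. Each center must then be inferred from diamonds, whose values depend in turn on centers. Reflecting every cube at random will make this circular dependence a contraction.

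**Theorem 3.1.** *Every network with $d\ge4$ has a route basis $\mathcal B$ with*
$$\operatorname{amp}(\mathcal B)\le\exp\!\big(O((\log d)^{2/3}(\log\log d)^{1/3})\big).$$
*Such a basis can be found in expected polynomial time.*

We begin by suppressing every inner vertex of in-degree and out-degree 1. This preserves $d$ and all linear relations among routes. Every inner vertex now has degree at least 3, so $2m\ge3(n-2)$ and $m\le3d$. We may therefore take $N=\max\{3d+1,2^{16}\}$. Put
$$\kappa=11\log N,\qquad \tau=\lceil\log N\rceil,\qquad q=\lceil1024\,\tau^2\kappa^2L\rceil,$$
and apply Theorem 2.9. The next two subsections specify the basis, and Section 3.4 proves the bound.

### 3.2 Specification of the routes between cells

Let $F$ be the set of non-tree edges between different cells, and let $E'$ be the set of string edges. Then $|F|+|E'|=d-1$. Let $\pi(v)$ be the tree path from $s$ to $v$. For each edge $e=(u,v)$, put
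$$D_e=\pi(u)+e-\pi(v)\in\mathcal F.$$
This vector is zero for a tree edge. Otherwise it is the difference between the two sides of the diamond of $e$. For any path $Q$ from $u$ to $v$, telescoping gives
$$\pi(u)+Q=\pi(v)+\sum_{e\in Q}D_e. \tag{3}$$

For each vertex $v$, choose a path $I(v)$ that starts at $v$ and stays in the cell of $v$. It should end at $r$ if that cell contains $r$, and otherwise at the tail of an edge $f=(x,y)$ leaving the cell. When $v$ is the root of its cell, choose $I(v)$ to be a tree path. Define a path $\omega(v)$ from $v$ to $r$, in reverse topological order, by $\omega(v)=I(v)$ in the first case and $\omega(v)=I(v)+f+\omega(y)$ in the second.

Our basis will include the routes
$$P_0=\pi(r),\qquad P_f=\pi(x)+f+\omega(y)\quad\text{for }f=(x,y)\in F.$$

**Claim 3.2.** *Every $z\in\mathcal F$ has a unique expansion*
$$z=\sum_{f\in F\cup\{0\}}y_f(z)P_f+\sum_{e\in E'}x_e(z)D_e.$$
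*If $z$ is a convex combination of routes, then*
$$\sum_f|y_f(z)|\le2qL,\qquad |x_e(z)|\le1,\qquad \sum_e\frac{|x_e(z)|}{h_e}\le2L. \tag{4}$$

*Proof.* We show in reverse topological order that each vertex $v$ has an index $\mu(v)\in F\cup\{0\}$ with
$$\pi(v)+\omega(v)=P_{\mu(v)}+\sum_{e\in I(v)}D_e. \tag{5}$$
If $I(v)$ ends at $r$, this is (3) with $\mu(v)=0$. Otherwise let $f=(x,y)$ be the edge following $I(v)$. By (3), the left side of (5) equals
$$\pi(x)+f+\omega(y)+\sum_{e\in I(v)}D_e.$$
If $f\in F$, take $\mu(v)=f$. If $f$ is a tree edge, then $y$ is the root of its cell, so $I(y)$ is a tree path. In that case $\pi(x)+f+\omega(y)=\pi(y)+\omega(y)=P_{\mu(y)}$, and we take $\mu(v)=\mu(y)$.

Write $v_f$ for the head of $f\in F$. Since $D_f=P_f-\pi(v_f)-\omega(v_f)$, equations (3) and (5) express any route $P$ as
$$P=P_0+\sum_{f\in P\cap F}\big(P_f-P_{\mu(v_f)}\big)+\sum_{e\in P\cap E'}D_e-\sum_{f\in P\cap F}\ \sum_{e\in I(v_f)}D_e .$$
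The $d$ vectors in the claim therefore span $\mathcal F$, and so form a basis.

The route $P$ has at most $qL-1$ edges in $F$, which gives the first bound in (4). By convexity, the vertices $v_f$ for $f\in P\cap F$ lie in distinct cells, all met by $P$. The paths $I(v_f)$ are thus disjoint, which gives the second bound. The third follows from (2). All three bounds pass to convex combinations. ∎

Define a Euclidean norm on $\mathcal F$ by
$$\|z\|_*^2=\sum_fy_f(z)^2+\sum_ex_e(z)^2/h_e.$$
By (4), every convex combination of routes has $\|z\|_*\le3qL$.

### 3.3 Specification of the routes through strings

**Lemma 3.3.** *For $16\le h\le N$ there is an explicit invertible $h\times h$ matrix $W$, with entries $\pm\frac12$, such that*
$$\|W^{-1}\|\le12\sqrt{\kappa/h},\qquad \|W^{-1}\mathbf 1\|_\infty\le4\kappa/h .$$
*Here $\|\cdot\|$ is the Euclidean operator norm.*

*Proof.* Let $k\ge1$ be the largest integer with $k4^{k+1}\le h$, and let $t=\lceil h/4^k\rceil\ge4k$. By its base-4 expansion, $t4^k-h$ is a sum of at most $3k$ powers $4^i$ with $0\le i<k$. So $h$ is a sum of $t$ terms, each equal to $4^k$ or to some $4^k-4^i$. Maximality of $k$ gives $h<(k+1)4^{k+2}\le8\cdot4^k\log N$. Hence each term is at least $h/\kappa$.

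Write $J$ for an all-ones matrix. We use two families of symmetric zero-one matrices.

- Let $H_i=(J_4-2I_4)^{\otimes i}$ and $R_i=(J+H_i)/2$, of order $4^i$. Here $H_i^2=4^iI$ and $H_i\mathbf 1=2^i\mathbf 1$.
- Let $S_j$ be the matrix of inner products modulo 2 between the nonzero vectors of $\mathbb F_2^{2j}$. It has order $4^j-1$ and row sums $4^j/2$, and $S_j^2=4^{j-1}(I+J)$.

A matrix of order $p$ in either family has constant row sums at least $p/2$, and singular values at least $\sqrt p/2$. Use $R_k$ for each term $4^k$, and $R_i\otimes S_{k-i}$ for each term $4^k-4^i$. A block of order $p$ then has constant row sums in $[p/4,p]$, and singular values at least $\sqrt p/4$.

Let $Z$ be the resulting block-diagonal matrix, and let $p_0\ge h/\kappa$ be its smallest block order. The vector $u=Z^{-1}\mathbf 1$ has entries in $(0,4/p_0]$. Each block contributes at least 1 to $U=\sum_iu_i$, so $U\ge t\ge4$. Put $W=Z-J/2$. The Sherman–Morrison formula gives
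$$W^{-1}=Z^{-1}-\frac{uu^{\top}}{U-2},\qquad W^{-1}\mathbf 1=-\frac{2u}{U-2}.$$
Since $\|u\|_2^2\le4U/p_0$, we obtain $\|W^{-1}\|\le4/\sqrt{p_0}+8/p_0\le12/\sqrt{p_0}$ and $\|W^{-1}\mathbf 1\|_\infty\le4/p_0$. ∎

For each string $i$, fix paths joining $s$ to its first diamond, each diamond to the next, and its last diamond to $r$. Every choice of sides in the diamonds now gives a route. Let $C_i$ be the average of these routes. The routes themselves are the vectors $C_i+\sum_e\pm\frac12D_e$, where $e$ runs over the string.

Choose independent uniform signs $\sigma_e\in\{-1,1\}$ for $e\in E'$. For a string $i$ of length $h$, take the matrix $W$ of Lemma 3.3 and index its columns by the edges of the string. Define $h$ routes by
$$B_{i,k}=C_i+\sum_{e\in\text{string }i}W_{ke}\,\sigma_eD_e,\qquad k=1,\dots,h. \tag{6}$$
Let $\mathcal B$ consist of all the $B_{i,k}$, together with the $P_f$ for $f\in F\cup\{0\}$. This is a list of exactly $d$ routes.

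### 3.4 Analysis of the algorithm

#### 3.4.1 One round of substitution

For each string put $\gamma=-W^{-1}\mathbf 1$, so that $|\gamma_e|\le4\kappa/h_e$. Solving (6) gives, for $e$ in string $i$,
$$D_e=\sigma_e\sum_k(W^{-1})_{ek}B_{i,k}+\sigma_e\gamma_eC_i .$$
Substitute this into the expansion of Claim 3.2. Every $z\in\mathcal F$ then satisfies
$$z=\sum_{B\in\mathcal B}\Phi_B(z)\,B+\mathcal Mz,\qquad \|\Phi(z)\|_2\le12\sqrt\kappa\,\|z\|_*, \tag{7}$$
where the norm bound comes from Lemma 3.3, and the linear map $\mathcal M$ is given by
$$\mathcal Mz=\sum_ja_j(z)\,C_j,\qquad a_j(z)=\sum_{e\in\text{string }j}\sigma_e\gamma_ex_e(z).$$

Put $\alpha=8\kappa L$ and $\eta=4\kappa/q$. By (4), every convex combination $z$ of routes satisfies
$$\sum_e|\gamma_ex_e(z)|\le\alpha,\qquad \max_e|\gamma_ex_e(z)|\le\eta. \tag{8}$$
Our choice of $q$ ensures that $2\tau^2\alpha\eta\le1/16$.

Let $A$ be the matrix with entries $A_{ij}=a_j(C_i)$. Then $\mathcal M^kC_i=\sum_j(A^k)_{ij}C_j$.

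#### 3.4.2 Repeated substitution

**Claim 3.4.** *For each string $j$, let $\varphi_j$ be a vector of norm at most 1 in a Euclidean space, not depending on the signs. With probability at least $1-\tau/N$,*
$$\Big\|\sum_j(A^k)_{ij}\varphi_j\Big\|\le2^{-k}\qquad\text{for all strings }i\text{ and all }0\le k\le\tau.$$

*Proof.* The case $k=0$ is immediate, so fix $i$ and $k\ge1$. Write $\iota(e)$ for the string containing $e$, and put $g(j,e)=\gamma_ex_e(C_j)$. These numbers do not depend on the signs. The vector in question is
$$\zeta=\sum_{e_1,\dots,e_k}\sigma_{e_1}\cdots\sigma_{e_k}\;g(i,e_1)\,g(\iota(e_1),e_2)\cdots g(\iota(e_{k-1}),e_k)\;\varphi_{\iota(e_k)}.$$

Expand $\|\zeta\|^{2\tau}$ as a sum over $2\tau$ sequences of $k$ edges. List their $2\tau k$ positions in order, one sequence after another. All inner products of the $\varphi_j$ have absolute value at most 1. A term has nonzero expectation only if its positions can be paired so that paired positions carry the same edge. There are at most $(2\tau k)^{\tau k}$ pairings.

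Fix a pairing, so that there is one edge variable for each pair. Bound the factor $|g|$ at the later position of every pair by $\eta$. One factor remains for each variable $e$, of the form $|g(j,e)|$. Here $j$ is either $i$ or is determined by a variable that first appears earlier. Sum over the variables in reverse order of first appearance. By (8), each sum contributes at most $\alpha$. Consequently
$$\mathbf E\|\zeta\|^{2\tau}\le(2\tau k\,\alpha\eta)^{\tau k}\le16^{-\tau k}.$$
Markov's inequality gives $\Pr(\|\zeta\|>2^{-k})\le4^{-\tau k}\le N^{-2}$. A union bound over $i$ and $k$ completes the proof. ∎

*Proof of Theorem 3.1.* Apply Claim 3.4 twice: once with $\varphi_j=C_j/(3qL)$ in the norm $\|\cdot\|_*$, and once with $\varphi_j$ the standard unit vectors. Both conclusions hold with probability at least $1/2$, and both can be checked in polynomial time. Fix signs for which they hold.

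The second conclusion shows that every row of $A^\tau$ has $\ell_1$ norm at most $\sqrt N\,2^{-\tau}\le1/2$. Combining this with the first, for all integers $a\ge0$ and $0\le k<\tau$ we have
$$\|\mathcal M^{a\tau+k}C_i\|_*=\Big\|\sum_j(A^{a\tau})_{ij}\,\mathcal M^kC_j\Big\|_*\le3qL\cdot2^{-a-k}.$$
Thus $\sum_{k\ge0}\|\mathcal M^kC_i\|_*\le12qL$ for every $i$.

Let $P$ be any route. By (8), $\sum_j|a_j(P)|\le\alpha$. So the series $z=\sum_{k\ge0}\mathcal M^kP$ converges, and $\|z\|_*\le3qL(1+4\alpha)$. Equation (7) now gives
$$P=z-\mathcal Mz=\sum_{B\in\mathcal B}\Phi_B(z)\,B .$$
Hence the $d$ routes of $\mathcal B$ span $\mathcal F$, and
$$\operatorname{amp}(\mathcal B)\le36\sqrt\kappa\,qL(1+4\alpha)=O(L^3\log^6N).$$
By (1) this is $N^{O(\varepsilon)}$, which is the stated bound. ∎

### 3.5 Application to delay estimation

**Corollary 3.5.** *Measure each route in the basis of Theorem 3.1 once, and estimate all route delays by interpolation.*

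*(a) If the errors are independent, with mean zero and variance at most 1, then every estimate is unbiased and has variance at most $d^{o(1)}$.*

*(b) If the errors are arbitrary numbers in $[-1,1]$, then every estimate has error at most $d^{1/2+o(1)}$. On some networks no route basis guarantees error below $\sqrt{d/3}$.*

*Proof.* The variance in (a) is at most $\|X(P)\|_2^2$. The worst error in (b) is $\|X(P)\|_1\le\sqrt d\,\|X(P)\|_2$.

For the last assertion, take $d-1$ pairs of parallel edges in series, and identify the routes with vectors $z\in\{-1,1\}^{d-1}$. In any basis, each coefficient $X_k$ is an affine function $c_0+\sum_ic_iz_i$. It equals 1 at $B_k$, so $\|c\|_2\ge d^{-1/2}$. For a uniformly random route, Khintchine's inequality gives $\mathbf E|X_k|\ge\|c\|_2/\sqrt3$. Summing over $k$ yields $\mathbf E\|X\|_1\ge\sqrt{d/3}$. ∎

## 4 A lower bound

Hadamard matrices reduce the amplification by making the coefficients small fractions. In a network that locally resembles a tree, we show that the coefficients must instead be nearly integers.

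**Theorem 4.1.** *There are networks with arbitrarily large $d$ in which every route basis has amplification $\Omega((\log d/\log\log d)^{1/12})$.*

We use three standard facts.

- For $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ with $k^{O(g)}$ vertices [7].
- The incidence matrix of edges against directed paths in an oriented tree is totally unimodular [12, Chapter 19].
- A totally unimodular system of equations, with integer right side and integer bounds on the variables, defines a polytope with integer vertices [12, Chapter 19].

### 4.1 The network

Let $H\ge3$, $\Delta=4H^2$ and $R=32H^6$. Take a $2\Delta$-regular graph of girth greater than $2R+4H+1$ on $w$ vertices, with $\log w=O(H^6\log H)$. Orient it along Euler tours, so that all in-degrees and out-degrees equal $\Delta$.

The inner vertices of $G$ are the pairs $(v,i)$ with $1\le i\le H-1$. Each arc $(v,v')$ gives edges from $(v,i)$ to $(v',i+1)$. Add $\Delta$ parallel edges from $s$ to each $(v,1)$, and from each $(v,H-1)$ to $r$. Every route has $H$ edges, and $d\le m=Hw\Delta$.

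Form $G^\circ$ by giving each edge at $s$ or $r$ its own private copy of that endpoint. An undirected cycle in $G^\circ$ projects to a closed non-backtracking walk in the original graph. So $G^\circ$ also has girth greater than $2R+4H+1$.

We will show that every route basis has amplification greater than $\sqrt H$. This proves the theorem, since $\log d=O(H^6\log H)$ and $d\to\infty$ with $H$.

### 4.2 Analysis

Suppose that $B_1,\dots,B_d$ has amplification at most $\sqrt H$.

For every vertex $v$, fix a path $\pi(v)$ from $s$ to $v$ and a path $\omega(v)$ from $v$ to $r$. For $e=(u,v)$, define
$$y(e)=X\big(\pi(u)+e+\omega(v)\big)-X\big(\pi(v)+\omega(v)\big),$$
omitting the second term when $v=r$. Then $\|y(e)\|_2^2\le4H$. Telescoping gives $\sum_{e\in Q}y(e)=X(Q)$ for every route $Q$. In particular,
$$\sum_{e\in B_j}y_k(e)=\delta_{jk}. \tag{9}$$
Define $\nu_k\ge0$ by $\nu_k^2=\sum_j\sum_{e\in B_j}y_k(e)^2$. Then $\sum_k\nu_k^2\le4H^2d$, and hence $\sum_k\nu_k\le2Hd$.

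Let $P$ be a uniformly random route, and let $M$ be the set of indices $k$ for which $B_k$ shares an inner vertex with $P$. A given inner vertex lies on $P$ with probability $1/w$, so
$$\mathbf E\sum_{k\in M}\nu_k\le2H^2d/w\le8H^5.$$
A given pair of consecutive edges lies on $P$ with probability $1/(w\Delta^2)$. So $P$ shares such a pair with some basis route with probability at most $dH/(w\Delta^2)\le1/4$. We can therefore fix a route $P$ that shares no such pair and satisfies
$$\sum_{k\in M}\nu_k\le16H^5. \tag{10}$$
Write $X_k=X_k(P)$.

By the girth bound, each $B_k$ with $k\in M$ meets $P$ in $G^\circ$ in a connected set. This set must be a single edge or a single inner vertex. The coefficients of the basis routes through any given edge of $P$ sum to 1. The same holds for any given inner vertex $v$ of $P$. Subtracting the contributions of the two edges of $P$ at $v$, we see that the coefficients of the routes meeting $P$ only in $v$ sum to $-1$. Thus
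$$\sum_{k\in M}|X_k|\ge2H-1. \tag{11}$$

**Claim 4.2.** *For $k\in M$, the fractional part $\theta_k$ of $X_k$ satisfies $\theta_k(1-\theta_k)\le H^2\nu_k/R$.*

*Proof.* Let $\operatorname{dist}(e)$ be the undirected distance in $G^\circ$ from $P$ to the nearer end of $e$. Put
$$\chi(e)=\max\{0,\,1-\operatorname{dist}(e)/R\},\qquad \chi_j=\max_{e\in B_j}\chi(e).$$
Then $\chi_k=1$, and $|\chi_j-\chi(e)|\le H/R$ whenever $e\in B_j$.

Let $\mathcal J=\{j:\chi_j>0\}$. The routes indexed by $\mathcal J$ lie in a ball of radius $R+2H$, which induces a tree. So the following system in the variables $(\xi_j)_{j\in\mathcal J}$ is totally unimodular:
$$\sum_{j:\,e\in B_j}\xi_j=P(e)\quad\text{whenever }\chi(e)>0,\qquad \lfloor X_j\rfloor\le\xi_j\le\lceil X_j\rceil .$$
The vector $(X_j)_{j\in\mathcal J}$ is a solution. It is therefore the mean of a random integer solution $\xi$.

Put $Y_j=\mathbf E[(\xi_k-X_k)\xi_j]$ for $j\in\mathcal J$, and $Y_j=0$ otherwise. This vector has three properties:

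- $Y_k=\theta_k(1-\theta_k)$.
- $|Y_j|\le|X_j|$, because $|\xi_k-X_k|\le1$ and the possible values of $\xi_j$ never have opposite signs.
- $\sum_{j:\,e\in B_j}Y_j=0$ whenever $\chi(e)>0$.

Using (9), the third property, and the Cauchy–Schwarz inequality in turn, we obtain
$$Y_k=\sum_j\sum_{e\in B_j}\chi_jY_j\,y_k(e)=\sum_j\sum_{e\in B_j}\big(\chi_j-\chi(e)\big)Y_j\,y_k(e)\le\frac HR\,\sqrt H\,\|Y\|_2\,\nu_k .$$
Finally, $\|Y\|_2\le\|X\|_2\le\sqrt H$. ∎

*Proof of Theorem 4.1.* A real number $x$ with fractional part $\theta$ satisfies $x^2\ge|x|-\theta(1-\theta)$, with equality when $|x|\le1$. Combining (10), (11) and Claim 4.2,
$$\|X(P)\|_2^2\ge2H-1-\frac{16H^7}{R}=\frac{3H}2-1>H.$$
This contradicts the assumed bound on the amplification. ∎

## References

[1] N. Alon, R. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Computing*, 24:78–100, 1995.

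[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 74:97–114, 2008.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[4] D. Bundala and S. Seshia. On systematic testing for execution-time analysis. arXiv:1506.05893, 2015.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Computer and System Sciences*, 55:441–453, 1997.

[6] X. Dong and M. Rudelson. Approximately Hadamard matrices and Riesz bases in random frames. arXiv:2207.07523, 2022.

[7] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12:251–257, 1963.

[8] J. Fox. A bipartite analogue of Dilworth's theorem. *Order*, 23:197–209, 2006.

[9] E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *J. Machine Learning Research*, 17, 2016.

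[10] H. Hotelling. Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics*, 15:297–306, 1944.

[11] A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] S. Seshia and A. Rakhlin. Quantitative analysis of systems using game-theoretic learning. Technical Report UCB/EECS-2010-102, University of California, Berkeley, 2010.
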